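# The Price of Repeated Sensor Denial-of-Service Attacks for Safety of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the time between Denial-of-Service (DoS) attacks on sensors matters for safety. The plant is a controllable linear system of order $n$ with persistent disturbances. The safe set and the input set are convex symmetric neighborhoods of the origin, and the safe set is bounded. We assume that blocked measurements are retransmitted, or that the state is measured exactly between attacks. Attacks last at most $T_a$ and are at least $T_{na}>0$ apart, and $\theta=T_a/(T_a+T_{na})$. If some controller is safe under one attack, then a switching controller is safe under every attack sequence once both sets are enlarged by a factor $O(\sqrt{n(1+n\theta)}\,\log 2n)$. Then, we construct stable single-input plants for which every causal controller needs a factor of order at least $\sqrt{n(1+n\theta)}/\log^6(2n/\theta)$. An example shows that the assumption on the measurements cannot be removed.

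## I. Introduction

A DoS attack on the sensors of a cyber-physical system forces the controller to act on incomplete data. When the attack ends, the controller must undo its effects, and the next attack may begin before it has finished. For this reason, guarantees under DoS usually restrict both the length and the frequency of attacks [1], [2].

Leudo, Garg, Sanfelice and Cardenas [1] combine a switching observer with control barrier functions. Their sufficient condition $\gamma_1(T_{na})\gamma_2(T_a)\le1$ asks that the estimation error contract between attacks by as much as it grows during one. The required recovery time thus depends on the plant, the observer and the attack length. They list less conservative conditions and sensor noise as future work.

For stability, Feng and Tesi [3] show that predictors with state resetting tolerate the largest possible amount of DoS. For $H_\infty$ control with a freely designed sampler and hold, Mirkin [4] shows that only the longest gap between samples matters. Neither result compares the best achievable peaks of the state under one attack and under many. Safety during a loss of observations is studied in [5], synthesis against patterns of missing measurements in [6], and peak estimation errors under sensor attacks in [7]. These works analyze a given plant. We know of no earlier bound on the cost of repeated attacks for safety that is uniform over plants, and of no corresponding lower bound for all controllers.

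In this paper, we consider the factor by which the constraint sets must grow when a single attack is replaced by an arbitrary sequence. We assume controllability, convex symmetric constraints, and either retransmission or exact state measurements between attacks. The worst value $\mathcal P(n,\theta)$ of this factor over plants of order at most $n$ satisfies
$$
\frac{c\,\sqrt{n(1+n\theta)}}{\log^6(2n/\theta)}\ \le\ \mathcal P(n,\theta)\ \le\ 360\,(1+\log n)\sqrt{n(1+n\theta)}, \tag{1}
$$
where $c>0$ is absolute. In this setting, (1) shows how far a recovery-time condition can be improved.

- The condition can be dropped altogether at the price of a factor $O(n\log 2n)$, however unstable the plant and however long the attacks.
- Up to logarithms, the price falls from $n$ to $\sqrt n$ as $T_{na}$ grows from $T_a$ to $nT_a$. It then stays at $\sqrt n$ as long as $T_{na}/T_a$ is polynomial in $n$.
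- A price independent of $n$ requires $T_{na}/T_a\ge\exp(\Omega(n^{1/12}))$.

We add persistent disturbances to the model of [1]. Without them, any attack-free interval reveals the state of an observable plant, and later attacks hide nothing.

**Notation.** The Euclidean norm is $|\cdot|$, its closed unit ball is $\mathbb B$, and $s_+=\max(s,0)$. The semidefinite order is $\preceq$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$. Logarithms are natural unless a base is shown, and $h_n=1+\log n$.

## II. Preliminaries

**Definition 1 (Balanced set).** A set is *balanced* if it is closed, convex, symmetric about the origin, and contains a neighborhood of the origin.

If $\mathcal R$ is bounded and balanced, so is its polar $\mathcal R^\circ=\{c:c^\top z\le1\ \forall z\in\mathcal R\}$. For $\gamma\ge0$, we have $z\in\gamma\mathcal R$ if and only if $c^\top z\le\gamma$ for all $c\in\mathcal R^\circ$. We also use the following standard facts.

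**(F1) Minimax [8].** For a bilinear function on a product of nonempty finite-dimensional convex sets, one of them compact, the infimum over one set and the supremum over the other commute.

**(F2) Linear-quadratic control [9].** Let $Q\succ0$ be $2n\times2n$ and let $\rho>0$. There are $J\succ0$ and $F$ such that
$$x^\top Jx=\min_y\ \big\{(x,y)^\top Q(x,y)+\rho\,y^\top Jy\big\},$$
with minimizer $y=Fx$. This is the Riccati equation for the system $x^+=\sqrt\rho\,y$ with input $y$.

**(F3) Concentration [10].** A sum of independent variables with ranges of lengths $\delta_i$ deviates from its mean by more than $(\lambda\sum\delta_i^2)^{1/2}$ with probability at most $2e^{-2\lambda}$. If $\epsilon$ is a vector of independent uniform signs and $g_1,\dots,g_P$ are fixed vectors, then $\mathbb E\max_i|\epsilon^\top g_i|\le\sqrt{2\log 2P}\,\max_i|g_i|$.

## III. Problem Formulation

### A. System Model

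Consider
$$\dot x=Ax+Bu+d,\qquad y=(y_s,y_a)=Cx+v,\qquad x\in\mathbb R^n. \tag{2}$$
The output $y_s$ is secured and may be empty. The output $y_a$ is vulnerable. A *scenario* consists of $x(0)\in X_0$ and a measurable, locally bounded signal $(d,v)$ with values in $\mathcal D$. The nonempty sets $X_0$ and $\mathcal D$ are arbitrary.

### B. Attack Model

An *attack pattern* $\mathcal T_a$ is a union of intervals $[t_1^i,t_2^i)$ with $t_2^i-t_1^i\le T_a$ and $t_1^{i+1}-t_2^i\ge T_{na}>0$. The first attack may start at any time. As in [1], attacks are detected immediately. They are not known in advance.

Let $x^\circ$ and $y^\circ$ be the state and output of a scenario under zero input. A controller can subtract the effect of its own input from $y$, so we describe its information through $y^\circ$, as in [11]. The *record* at time $t$ consists of $\mathcal T_a\cap[0,t]$, the signal $y_s^\circ$ on $[0,t]$, and the signal $y_a^\circ$ on $[0,t]\setminus\mathcal T_a$. With *retransmission*, it also contains $y_a^\circ$ on every attack with $t_2^i\le t$.

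A *controller* assigns a locally integrable input to each scenario and pattern, in such a way that the input on $[0,t]$ is a function of the record at time $t$. This covers every well-posed deterministic causal feedback law, including nonlinear laws with unlimited memory.

### C. Problem Statement

Let $S$ be the safe set and $\mathcal U$ the input set. Define $r_{\rm all}$ as the infimum of all $r>0$ for which some controller ensures
$$x(t)\in rS\ \text{ for all }t,\qquad u(t)\in r\,\mathcal U\ \text{ for almost all }t, \tag{3}$$
for every scenario and every pattern. Define $r_{\rm one}$ in the same way, using only patterns with at most one attack. Then $r_{\rm one}\le r_{\rm all}$, and $r_{\rm one}$ does not depend on $T_{na}$.

**Problem $(\star)$.** Determine how large $r_{\rm all}/r_{\rm one}$ can be, given $n$ and $\theta=T_a/(T_a+T_{na})$.

### D. Proposed Solution

**Assumption 1.** The pair $(A,B)$ is controllable, the sets $S$ and $\mathcal U$ are balanced, and $S$ is bounded.

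**Assumption 2.** Either (a) there is retransmission, or (b) some matrix $G$ satisfies $GC=I$ and $Gv=0$ for all $(d,v)\in\mathcal D$.

The numerical example of [1] satisfies Assumptions 1 and 2(b). Let $\mathcal P(n,\theta)$ be the supremum of $r_{\rm all}/r_{\rm one}$ over problems of order at most $n$ that satisfy both assumptions and have $0<r_{\rm one}<\infty$.

**Approach.** For the upper bound, we switch among simulated copies of a controller that survives one attack. Each switch leaves a known offset in the state, and a linear recursion removes all offsets together. For the lower bound, we build a plant in which the offsets cannot be removed without large excursions of the state.

## IV. Switching Controller Design

We first study the removal of offsets in discrete time. Let $\mathcal R\subset\mathbb R^n\times\mathbb R^n$ be a bounded balanced set of allowed transitions. Let $W$ be the set of all $w$ for which there is an infinite sequence with
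$$z_0=0,\qquad z_1=w,\qquad (z_k,z_{k+1})\in\mathcal R\quad\text{for all }k\ge0. \tag{4}$$
The set $W$ is bounded and balanced. Indeed, it is closed by a diagonal argument, and the sequence $0,w,0,0,\dots$ shows that it contains all small $w$. Put $\rho=1+1/n$.

### A. Analysis of One Offset

The sequences in (4) need not decay. Nevertheless, the next lemma bounds the quadratic cost of removing an offset in terms of $n$ alone.

**Lemma 1.** *Let $Q\succeq0$ satisfy $z^\top Qz\le1$ on $\mathcal R$. Let $J\succ0$ satisfy*
$$x^\top Jx\le(x,y)^\top Q(x,y)+\rho\,y^\top Jy\quad\text{for all }x,y. \tag{5}$$
*Then some matrix $\Omega$ satisfies $\Omega\succeq ww^\top$ for all $w\in W$ and $\operatorname{tr}J\Omega\le e^4nh_n^2$.*

*Proof.* Change coordinates so that $J=I$. Let $\Gamma=\sum_a\lambda_aw_aw_a^\top$ be a finite convex combination with $w_a\in W$, and let $\mu_1\ge\dots\ge\mu_n$ be its eigenvalues. We first show that
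$$\mu_i\le e^4n/i^2. \tag{6}$$

Choose a sequence $(z_k^a)$ as in (4) for each $w_a$. Let $Z_k$ be the matrix with columns $\sqrt{\lambda_a}\,z_k^a$, so that $Z_0=0$ and $Z_1Z_1^\top=\Gamma$. For $\beta\in(0,1)$ and $\tau>0$, set
$$P_k=[Z_1,\ \beta^{1/2}Z_2,\ \dots,\ \beta^{k/2}Z_{k+1}],\qquad D_k=\det(I+\tau P_k^\top P_k).$$
Since $D_k=\det(I_n+\tau P_kP_k^\top)$ and $\mathcal R$ is bounded, $D_k$ converges to a finite limit that is at least one.

Let $R$ be obtained by stacking $[0,\ \beta^{1/2}P_{k-1}]$ on top of $P_k$. Its columns are $\beta^{l/2}\sqrt{\lambda_a}\,(z_l^a,z_{l+1}^a)$ for $0\le l\le k$. Hence $E=R^\top QR\succeq0$ has trace at most $1/(1-\beta)$. Applying (5) to all vectors in the range of $R$ gives
$$H:=I+\tau(E+\rho P_k^\top P_k)\ \succeq\ \operatorname{diag}\big(I,\ I+\tau\beta P_{k-1}^\top P_{k-1}\big). \tag{7}$$

We bound $\det H$ from both sides. Concavity of $\log\det$ and $\operatorname{rank}P_k\le n$ give
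$$\log\det H\le\log\det(I+\tau\rho P_k^\top P_k)+\tau\operatorname{tr}E\le\log D_k+n\log\rho+\frac{\tau}{1-\beta}.$$
The leading diagonal block of $H$ dominates $I+\tau Z_1^\top Z_1$. The quadratic form of its Schur complement is obtained by minimizing that of $H$ over the leading variables. By (7), this complement dominates $I+\tau\beta P_{k-1}^\top P_{k-1}$. Therefore
$$\det H\ge\det(I+\tau\Gamma)\,\beta^nD_{k-1}.$$
Letting $k\to\infty$ and using $n\log\rho\le1$, we obtain
$$\log\det(I+\tau\Gamma)\le1+n\log(1/\beta)+\frac{\tau}{1-\beta}.$$
Take $\beta=n/(n+i)$ and $\tau=i^2/n$. The right side is at most $1+i+2i\le4i$. The left side is at least $i\log(1+i^2\mu_i/n)$. This proves (6), and so $\operatorname{tr}\Gamma^{1/2}\le e^2\sqrt n\,h_n$.

We finish with the known dual description of an enclosing ellipsoid of least trace (see [12]). Choose $\Gamma$ to maximize $\operatorname{tr}\Gamma^{1/2}$ on the compact set $\operatorname{conv}\{ww^\top:w\in W\}$, and let $s$ be the maximum. The maximizer is nonsingular: otherwise, mixing in a positive definite element with small weight $\varepsilon$ would gain order $\sqrt\varepsilon$ and lose only $O(\varepsilon)$. First-order optimality gives $w^\top\Gamma^{-1/2}w\le s$ on $W$. Thus $\Omega=s\Gamma^{1/2}$ dominates every $ww^\top$, and $\operatorname{tr}\Omega=s^2\le e^4nh_n^2$. ∎

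### B. Analysis of Overlapping Offsets

We now find a feedback and a norm in which successive offsets add in squares. The matrix inequality used is of the invariant-ellipsoid type [13]. Lemma 1 guarantees that it has a small solution.

**Lemma 2.** *Let $\gamma=11\sqrt n\,h_n$. There are a matrix $F$ and a norm $\|\cdot\|$ such that, for all $z\in\mathbb R^n$, $w\in W$ and $t\in\mathbb R$,*
$$\|Fz+tw\|^2\le\rho^{-1}\|z\|^2+t^2,\qquad (z,Fz)\in\gamma\|z\|\,\mathcal R. \tag{8}$$

*Proof.* Let $\mathcal K$ be the convex set of matrices
$$\Sigma=\begin{bmatrix}X&Z^\top\\ Z&Y\end{bmatrix}\succeq0\quad\text{with}\quad X\succeq\rho Y+ww^\top\ \text{ for all }w\in W.$$
Let $\mathcal Q=\operatorname{conv}\{cc^\top:c\in\mathcal R^\circ\}$. This set is compact and contains some $Q_0\succ0$. Each of its elements satisfies $z^\top Qz\le1$ on $\mathcal R$.

Given $Q\in\mathcal Q$, apply (F2) to $Q'=(Q+Q_0)/2$ to obtain $J$ and $F_Q$. Write $V=\left[\begin{smallmatrix}I\\F_Q\end{smallmatrix}\right]$. Then
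$$J-\rho F_Q^\top JF_Q=V^\top Q'V\succ0,$$
so $\sqrt\rho F_Q$ is Schur stable. Take $\Omega$ from Lemma 1, and let $X\succeq0$ solve $X=\rho F_QXF_Q^\top+\Omega$. Then $\Sigma=VXV^\top$ lies in $\mathcal K$, and
$$\operatorname{tr}Q\Sigma\le2\operatorname{tr}Q'\Sigma=2\operatorname{tr}J\Omega\le2e^4nh_n^2.$$
Since $2e^4<121$, (F1) gives a single $\Sigma\in\mathcal K$ with $c^\top\Sigma c\le\gamma^2$ for all $c\in\mathcal R^\circ$.

The block $X$ of this $\Sigma$ is positive definite because $W$ spans $\mathbb R^n$. Put $F=ZX^{-1}$ and $\|z\|^2=z^\top X^{-1}z$. A Schur complement gives $FXF^\top\preceq Y$. Hence $X^{-1/2}[\sqrt\rho FX^{1/2},\ w]$ has operator norm at most one. Applying it to $(\rho^{-1/2}X^{-1/2}z,\ t)$ gives the first claim.

We also have $\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]X\left[\begin{smallmatrix}I\\F\end{smallmatrix}\right]^\top\preceq\Sigma$. By Cauchy–Schwarz, $c^\top(z,Fz)\le\gamma\|z\|$ for all $c\in\mathcal R^\circ$, which is the second claim. ∎

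### C. Global Bound under Repeated Attacks

A *motion* is a solution pair $(\xi,\mu)$ of $\dot\xi=A\xi+B\mu$. A state and input pair has *size at most $r$* if it satisfies (3) on its domain. We can now state the first main result.

**Theorem 1.** *Under Assumptions 1 and 2, for all $T_a,T_{na}>0$,*
$$r_{\rm all}\le360\,(1+\log n)\sqrt{n(1+n\theta)}\ r_{\rm one}.$$

*Proof.* Suppose that $r_{\rm one}<\infty$, and write $T=T_a$. After scaling $S$ and $\mathcal U$ by an arbitrary $r>r_{\rm one}$, there is a controller $\kappa$ that achieves size at most one under at most one attack. Steps 1–3 assume retransmission.

*Step 1: Switching among copies.* Fix a scenario. Let $(x^s,u^s)$ be the response of $\kappa$ to the single attack $[s,s+T)$, and let $(x^\infty,u^\infty)$ be its response to no attack. For $s<s'\le\infty$, the difference of the two responses is a motion of size at most 2. By causality, it vanishes before time $s$. We extend it by zero to negative times.

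Given the actual pattern, define a right-continuous index $\sigma(t)$, initially $\infty$, by two rules.

- If $\sigma=\infty$ and an attack starts at time $s$, then $\sigma$ becomes $s$.
- A finite value $s$ is kept until time $s+T$. Then $\sigma$ becomes the starting time of the attack in progress, or $\infty$ if there is none.

In the second rule the new value exceeds $s$, because attacks last at most $T$.

The input $u^{\sigma(t)}$ on $[0,t]$ is determined by the actual record at time $t$. If $\sigma(t)=\infty$, no attack is in progress, and all past outputs are available. If $\sigma(t)=s<\infty$, then $t<s+T$, and the copy needs only $y^\circ$ on $[0,s)$ and $y_s^\circ$ on $[0,t]$. These are available because an actual attack starts at $s$.

Let $s_1<s_2<\cdots$ be the finite values of $\sigma$, and let $e_j=s_j+T$. The function $x^{\sigma(t)}(t)$ can jump only at the times $e_j$, where it jumps by $-z_j$, with
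$$z_j=x^{s_j}(e_j)-x^{\sigma(e_j)}(e_j).$$
The offset $z_j$ is known at time $e_j$, since it depends only on the difference of two known inputs.

The attack that starts at $s_{j+1}$ ends after $e_j$. Hence $s_{j+2}\ge e_j+T_{na}$, that is,
$$e_{j+2}\ge e_j+T/\theta. \tag{9}$$

*Step 2: Removing the offsets.* Let $\mathcal R_0$ be the set of pairs $(\xi(0),\xi(2T))$ over motions of size at most one on $[0,2T]$. It is bounded, convex and symmetric. By controllability, it contains a neighborhood of the origin. Its closure $\mathcal R$ is therefore balanced and contained in $2\mathcal R_0$. Apply Lemma 2 to $\mathcal R$.

At time $e_j$, the controller selects a motion $(\xi_j,\mu_j)$ on $\mathbb R$ that has size at most 2, vanishes before $s_j$, and satisfies $\xi_j(e_j)=z_j$. Step 1 shows that one exists, and the selection needs only $s_j$ and $z_j$.

Put $k_j=\lceil e_j/T\rceil$. Since $(k_j-2)T\le s_j$, sampling $\xi_j/2$ with period $2T$ shows that $\xi_j(k_jT)\in2W$. Let $m_k$ be the number of $j$ with $k_j=k$. By (9), $m_k\le2$. Set $\zeta_k=0$ for $k\le0$, and
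$$\zeta_k=F\zeta_{k-2}+\sum_{j:\,k_j=k}\xi_j(kT),\qquad k\ge1. \tag{10}$$
The sum lies in $2m_kW$, and $\zeta_k$ is known at time $kT$. By (8), the controller can select a motion on $[kT,(k+2)T]$ from $\zeta_k$ to $F\zeta_k$ of size at most $2\gamma\|\zeta_k\|$.

The applied input is the sum of the inputs of the following components:

- the copy $\sigma(t)$;
- each motion $\xi_j$, used on $[e_j,k_jT)$;
- each motion from $\zeta_k$ to $F\zeta_k$, used on $[kT,(k+2)T)$.

By the definition of $z_j$ and by (10), all jumps cancel in the corresponding sum of states. That sum starts at $x(0)$ and solves (2), so it equals $x$.

*Step 3: The bound.* By (8) and $m_k\le2$,
$$\|\zeta_k\|^2\le8\sum_{l\ge0}\rho^{-l}m_{k-2l}.$$
By (9), the numbers $m_{k-2l}$ for any $n$ consecutive values of $l$ sum to at most $2(1+2n\theta)$. Since $\rho^n\ge2$, we obtain $\|\zeta_k\|^2\le64(1+n\theta)$.

At any time, one copy and at most two motions of each other kind are in use. The size of $(x,u)$ is thus at most
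$$1+4+32\gamma\sqrt{1+n\theta}\le360\,h_n\sqrt{n(1+n\theta)}.$$

*Step 4: No retransmission.* Under Assumption 2(b), the record at time $t_2^i$ determines $x^\circ(t_2^i)$. If $t_1^i>0$, it also determines $x^\circ(t_1^i)$ by continuity. At time $t_2^i$, select an admissible $(d,v)$ on the attack, together with $x(0)\in X_0$ if $t_1^i=0$, that reproduces these states and the observed $y_s^\circ$. The true scenario shows that a choice exists. Give the resulting $y_a^\circ$ to the controller of Steps 1–3 as if it had been retransmitted.

Fix $t$, and substitute these choices into the true scenario on all attacks that have ended by time $t$. The result is an admissible scenario whose record is the simulated one. It has the same $x^\circ(t)$ as the true scenario and receives the same input on $[0,t]$. It therefore has the same $x(t)$, and Step 3 applies. ∎

**Remark 1.** The proof also gives a margin for safe sets of arbitrary shape. Suppose that inputs are unconstrained and that $|x^s(t)-x^\infty(t)|\le\varepsilon$ for all $s$, $t$ and scenarios. Measure the size of motions with $\varepsilon\mathbb B$ in place of $S$. Under repeated attacks, the state then stays within $360h_n\sqrt{n(1+n\theta)}\,\varepsilon$ of the set of states that the attack-free loop can visit.

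## V. Lower Bound for All Controllers

Rescale time so that $T_a=1$, and let $N=1/\theta=1+T_{na}$. Set
$$\ell=\lceil10\log(2nN)\rceil,\quad M=\Big\lfloor\frac n{2\ell}\Big\rfloor,\quad m=M^2,\quad K=\lceil\log_2(mN)\rceil,\quad L=2^{K+1}.$$
We assume $n\ge4\ell$ until the end of the section. Then
$$M\ge\max\{2,\ n/(4\ell)\},\qquad 2^K\le2mN,\qquad L\le n^2N,\qquad K+1\le\ell.$$

### A. Construction of the Plant

We need few frequencies whose cosines nearly cancel over a long interval. Random points with small power sums play a similar role in lower bounds for Schäffer's problem on norms of inverse matrices [14]. Here the frequencies are stratified, which improves the cancellation at short times.

**Lemma 3.** *There are distinct $\omega_1,\dots,\omega_M\in(0,12\ell]$ such that $\phi(s)=M^{-1}\sum_i\cos\omega_is$ satisfies*
$$|\phi(s)|\lesssim\frac{\ell\sqrt{\min(s,M)}}{M}\qquad\text{for }\tfrac14\le s\le L.$$

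*Proof.* Let $\chi$ be the absolute value of a sum of $\ell$ independent variables that are uniform on $[-12,12]$. Split $[0,12\ell]$ into $M$ intervals of equal probability for $\chi$, with lengths $\Delta_i$. Draw the $\omega_i$ independently, with $\omega_i$ distributed as $\chi$ conditioned on the $i$-th interval. For $s\ge1/4$,
$$|\mathbb E\phi(s)|=\left|\frac{\sin12s}{12s}\right|^\ell\le3^{-\ell}\le\frac1M.$$
The range of $\cos\omega_is$ has length at most $\min(2,s\Delta_i)$. The squares of these lengths sum to at most $\min(4M,24\ell s)$. By (F3),
$$|\phi(s)-\mathbb E\phi(s)|\le5\ell\sqrt{\min(s,M)}/M$$
except with probability at most $2e^{-2\ell}$.

The grid in $[1/4,L]$ that starts at $1/4$ and has spacing $1/(12\ell M)$ has at most $7n^3N$ points. With positive probability, the bound holds at all of them. Since $\phi$ is $12\ell$-Lipschitz, passing from any $s$ to the grid point on its left costs at most $1/M$. The frequencies are almost surely positive and distinct. ∎

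Fix these frequencies, and let $a_k=4\ell\,2^{-k}$ for $0\le k\le K$. Let $A$ be block diagonal, with one block for each pair $(i,k)$:
$$A_{ik}=\begin{bmatrix}-a_k&-\omega_i\\ \omega_i&-a_k\end{bmatrix},\qquad B_{ik}=\begin{bmatrix}1\\0\end{bmatrix}.$$
Let $B$ be the column that stacks the $B_{ik}$. The order is $2M(K+1)\le n$, and $A$ is Hurwitz. The blocks are controllable and have disjoint spectra, so $(A,B)$ is controllable. Consider
$$\dot x=Ax+B(u+\delta),\quad|\delta|\le1,\qquad y=y_a=x,\qquad X_0=\{0\},\qquad\mathcal U=\mathbb R, \tag{11}$$
with safe set
$$S=\overline{\operatorname{conv}}\{\pm e^{A\tau}B:\tau\ge0\}.$$
Assumptions 1 and 2(b) hold. Write $\nu=u+\delta$.

### B. Analysis under One Attack

**Lemma 4.** *System (11) satisfies $0<r_{\rm one}\le2$.*

*Proof.* Let $q(t)$ be the integral of $\nu$ over $[0,t]\setminus\mathcal T_a$. It is known to the controller because $B\nu=\dot x-Ax$. Apply $u=0$ during the attack and $u=-gq$ otherwise, with $g>0$. Then $|q|\le1/g$. Integration by parts gives
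$$x(t)=\int_{[0,t]\cap\mathcal T_a}e^{A(t-s)}B\delta(s)\,ds+Bq(t)+\int_0^tAe^{A(t-s)}Bq(s)\,ds.$$
The first term lies in $S$, because the attack lasts at most one time unit. The rest is $O(1/g)$ uniformly in $t$, so it lies in $S$ for large $g$.

For positivity, consider the attack $[0,1)$. The disturbances $\delta\equiv\pm1$ produce the same input during it. The two states at time 1 differ by $2A^{-1}(e^A-I)B\ne0$. ∎

### C. Analysis under Repeated Attacks

Although the input is unconstrained, safety bounds its correlations with the chosen frequencies.

**Lemma 5.** *Suppose that $x(t)\in rS$ for all $t$. Let $f$ be a real linear combination of the functions $\cos\omega_is$ and $\sin\omega_is$. For $0\le k\le K$ and $0\le\alpha\le\beta$,*
$$\Big|\int_\alpha^\beta f\nu\Big|\le r\big(2+a_k(\beta-\alpha)\big)\sup_{s\le\beta}e^{-a_k(\alpha-s)_+}|f(s)|.$$

*Proof.* Let $Z(t)=\int_0^te^{-a_k(t-s)}f(s)\nu(s)\,ds$. For fixed $t$, the function $\tau\mapsto e^{-a_k\tau}f(t-\tau)$ equals $p^\top e^{A\tau}B$ for some vector $p$. Hence $Z(t)=p^\top x(t)$, and the definition of $S$ gives
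$$|Z(t)|\le r\sup_{s\le t}e^{-a_k(t-s)}|f(s)|.$$
For $t\in[\alpha,\beta]$, this supremum is at most the one in the statement. Now integrate $f\nu=\dot Z+a_kZ$ over $[\alpha,\beta]$. ∎

The second main result follows.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$ and $T_a,T_{na}>0$, there is a problem of order at most $n$, satisfying Assumptions 1 and 2(b), with $A$ Hurwitz and one unconstrained input, such that $0<r_{\rm one}<\infty$ and*
$$r_{\rm all}\ge\frac{c\,\sqrt{n(1+n\theta)}}{\log^6(2n/\theta)}\ r_{\rm one}.$$
*This holds with or without retransmission.*

*Proof.* Suppose that a controller keeps (11) in $rS$ for every scenario and pattern.

*Step 1: The attack.* For $1\le j\le m$, let $t_j=(j-1)N+1$ and $c_j=t_j-1/2$. Attack on the intervals $[t_j-1,t_j)$. Draw independent uniform signs $\epsilon_j$. Set $\delta(s)=\epsilon_j$ when $|s-c_j|\le1/(24\ell)$, and $\delta=0$ elsewhere. Define
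$$\Psi=\sum_{j=1}^m\epsilon_j\int_0^{t_j}\phi(s-c_j)\nu(s)\,ds.$$
The input on $[0,t_j)$ depends only on $\epsilon_1,\dots,\epsilon_{j-1}$. Thus only the $j$-th pulse contributes to the mean of the $j$-th term. Since $\phi(0)=1$ and $\phi$ is $12\ell$-Lipschitz, we have $\phi(s-c_j)\ge1/2$ on that pulse. Therefore
$$\mathbb E\Psi\ge\frac m{24\ell}. \tag{12}$$

*Step 2: A dyadic decomposition.* Put $T_{j,0}=t_j$, and $T_{j,k}=2^k(\lceil t_j/2^k\rceil+1)$ for $1\le k\le K$. Then
$$t_j+2^k\le T_{j,k}<t_j+2^{k+1}\quad(k\ge1),\qquad T_{j,K}=L.$$
At each level $0\le k<K$, group the indices $j$ according to the value of $T_{j,k}$. All indices in a group $\mathcal J$ share the interval $I_{\mathcal J}=[T_{j,k},T_{j,k+1}]$. There are at most $\min(m,2^{K-k})$ groups, so Cauchy–Schwarz gives
$$\sum_{\mathcal J\text{ at level }k}\sqrt{|\mathcal J|}\le m\sqrt{\min(1,\,2N/2^k)}. \tag{13}$$
Write $f_{\mathcal J}(s)=\sum_{j\in\mathcal J}\epsilon_j\phi(s-c_j)$, and let $f$ be the same sum over all $j$. Then
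$$\Psi=\int_0^Lf\nu-\sum_{k=0}^{K-1}\ \sum_{\mathcal J\text{ at level }k}\ \int_{I_{\mathcal J}}f_{\mathcal J}\,\nu. \tag{14}$$

*Step 3: The first term.* We have
$$\mathbb E\sup_{s\in\mathbb R}|f(s)|\le\frac1M\sum_i\mathbb E\Big|\sum_j\epsilon_je^{\sqrt{-1}\,\omega_ic_j}\Big|\le\sqrt m=\frac mM.$$
Since $a_KL=8\ell$, Lemma 5 gives $\mathbb E|\int_0^Lf\nu|\lesssim r\ell m/M$.

*Step 4: The remaining terms.* Fix a group $\mathcal J$ at level $k$, with $I_{\mathcal J}=[\alpha,\beta]$. Then $a_k(\beta-\alpha)\le16\ell$. For $j\in\mathcal J$ and $s\le\beta$, put
$$g_j(s)=e^{-a_k(\alpha-s)_+}\phi(s-c_j),\qquad\eta_k=\frac{\ell\sqrt{\min(2^k,M)}}M.$$
If $s\le c_j+1/4$, then $\alpha-s\ge2^k/4$, so $|g_j(s)|\le e^{-\ell}\le M^{-3}$. Otherwise, $1/4\le s-c_j\le\min(2^{k+3},L)$, and Lemma 3 applies. In both cases $|g_j(s)|\lesssim\eta_k$.

For $s\le0$, the first case gives $|\sum_{j\in\mathcal J}\epsilon_jg_j(s)|\le1/M$. On $[0,\beta]$, this sum is $16\ell m$-Lipschitz. Its largest absolute value there is within $1/M$ of that on a grid of spacing $1/(16\ell mM)$, which has at most $e^\ell$ points. By (F3),
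$$\mathbb E\sup_{s\le\beta}\Big|\sum_{j\in\mathcal J}\epsilon_jg_j(s)\Big|\lesssim\eta_k\sqrt{\ell\,|\mathcal J|}.$$
Lemma 5 holds for each choice of signs, so the dependence of $\nu$ on the signs plays no role. Together with (13), it gives
$$\sum_{\mathcal J\text{ at level }k}\mathbb E\Big|\int_{I_{\mathcal J}}f_{\mathcal J}\nu\Big|\lesssim r\,\ell^{5/2}\,m\,\frac{\sqrt{\min(N,M)}}M.$$

*Step 5: Conclusion.* Sum over the $K\le\ell$ levels in (14) and compare with (12). This yields
$$r\gtrsim\frac{M}{\ell^{9/2}\sqrt{\min(N,M)}}\gtrsim\frac{n}{\ell^{11/2}\sqrt{\min(N,n)}}\gtrsim\frac{\sqrt{n(1+n\theta)}}{\ell^{6}}.$$
The claim follows from Lemma 4 and $\ell\lesssim\log(2n/\theta)$.

Finally, if $n<4\ell$, then $\sqrt{n(1+n\theta)}\le6\ell$, and the claimed factor is at most one for small $c$. In that case use (11) with $A=-1$ and $B=1$, to which Lemma 4 also applies. ∎

**Remark 2.** Theorems 1 and 2 prove (1). In particular, $\mathcal P(n,\theta)\le P$ is possible only if
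$$1+\frac{T_{na}}{T_a}\ge\frac1{2n}\exp\!\big((c/P)^{1/6}\,n^{1/12}\big).$$
The proof of Theorem 2 uses one fixed pattern, so knowing the attack times in advance does not help the controller.

## VI. Example

We show that Theorem 1 fails without Assumption 2, because of the classical aliasing of an oscillator. Consider
$$\dot x=(x_2,-x_1)+u+d,\qquad y=y_a=x_1+v,\qquad|d|\le1,\quad|v|\le1,$$
with $X_0=\{0\}$, $S=\mathbb B$, $\mathcal U=\mathbb R^2$, $T_a=\pi$ and no retransmission.

Under one attack, a Luenberger observer whose gain is switched off during the attack has uniformly bounded error. The feedback $u=-\hat x$ then shows that $r_{\rm one}<\infty$.

Now let $T_{na}<\pi$, and attack on $[k\pi,(k+1)\pi-T_{na})$ for all $k\ge0$. The two zero-input trajectories
$$x^\circ(t)=\pm\min(t,1/T_{na})\,(\sin t,\cos t)$$
arise from admissible disturbances. Between attacks they satisfy $|x_1^\circ|\le1$, so the noise $v=-x_1^\circ$ makes the two records equal. Any controller applies the same input in both scenarios, and the states eventually differ by $2/T_{na}$. Hence $r_{\rm all}\ge1/T_{na}$, and $r_{\rm all}/r_{\rm one}$ is unbounded as $T_{na}\to0$, although $n=2$.

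## VII. Conclusion and Future Work

Under Assumptions 1 and 2, the worst-case price of repeated sensor DoS attacks is $\sqrt{n(1+n\theta)}$, up to powers of $\log(2n/\theta)$. A plant-dependent recovery-time condition can thus be replaced by a margin that depends only on the order and the duty cycle. Beyond those logarithms, no controller can reduce this margin in general.

The two bounds separate when $T_{na}/T_a$ is exponentially large in a power of $n$, and we do not determine the price in that range. The controller of Theorem 1 simulates a given single-attack controller, and we make no claim about its memory or computational cost. Other open questions are the exact logarithmic factors, the price for ellipsoidal safe sets, and the extension to nonlinear plants.
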